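# Data Augmentation vs. Equivariant Models: Sharp Error Floors in Dynamics Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Walters and Yu (2022) ranked three ways of using symmetry in forecasting by comparing upper bounds, and asked for lower bounds. We give matching bounds for thresholded linear forecasters whose features carry a representation $V$ of a compact group. Trained on $N$ independent non-mixing series, each method keeps a worst-case excess risk of order $\min(1,K/N)$ however long the series are, even under exact symmetry. For unconstrained and approximately equivariant models, $K=\dim V$. For equivariant models, $K$ is the dimension of the invariant subspace. For augmentation by a connected group, $K$ is the **number of irreducible summands** of $V$. For augmentation by permutations of $n$ coordinates, $K=\log n$, although $V$ has only two summands.

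## 1. Introduction

A known symmetry can be imposed on a model, imposed up to a tolerance, or taught through transformed training samples. Wang et al. (2022) analyze all three options for $N$ independent time series of length $T$, building on Kuznetsov and Mohri (2020) and Chen et al. (2020). Their bound for equivariant models is at most their bound for augmentation. They leave open whether the actual risks differ, and by how much.

For independent samples much more is known. In linear and kernel regression, the benefit of symmetry is expressed through the ambient and invariant dimensions (Elesedy and Zaidi, 2021; Tahmasebi et al., 2026), and augmented kernel ridge regression coincides with its invariant version (Mei et al., 2021). The closest lower bounds are those of Shao et al. (2022), who construct classes on which augmentation is suboptimal in PAC learning. Sharp results for many dependent series concern least squares and maximum likelihood, without symmetry (Tu et al., 2024; Shekhtman et al., 2025). Worst-case sequential complexity cannot settle the comparison, because it fails to vanish even for thresholds on a line (Rakhlin et al., 2015).

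We determine the error that remains as $T\to\infty$. It has order $\min(1,K/N)$, so $K$ measures how many independent series a method needs. The table gives $K$ for three feature spaces of dimension $n$.

| Symmetry | Unconstrained or approximately equivariant | Augmented | Equivariant |
|---|---|---|---|
| Cyclic shifts of $n$ sites | $n$ | $n$ | $1$ |
| Rotations of band-limited fields on the sphere | $n$ | $\sqrt n$ | $1$ |
| Permutations of $n$ particles | $n$ | $\log n$ | $1$ |

The contributions are as follows.

- We prove lower bounds for all four estimators. They hold for every $T$ and every tie-breaking rule, with zero discrepancy and exact symmetry.
- We prove matching upper bounds for augmentation by any compact connected group and by the symmetric group.
- We show that any positive equivariance tolerance forfeits the worst-case gain of exact equivariance.

## 2. Background

### 2.1 Learning from Many Time Series

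A series is a process $Z_0,Z_1,\dots,Z_{T+1}$ with $Z_t=(x_t,y_t)\in\mathcal X\times\{0,1\}$. Here $x_t$ is a feature vector and $y_t$ indicates the event to be forecast. The sample $Z_0$ is an initial condition and does not enter the training loss. Let $P_t$ be the law of $Z_t$ given $Z_0,\dots,Z_{t-1}$. We assume neither stationarity nor mixing. All randomness may be regarded as a hidden parameter of a deterministic system.

The learner sees $N$ independent copies up to time $T$. As in Kuznetsov and Mariet (2018), it is tested on the next step of those series.

**Definition 2.1 (Sequential deviation).** Let $\mathcal P=\{p_\theta\}$ be a class of functions $\mathcal X\to[0,1]$, with losses $f_\theta(x,y)=|p_\theta(x)-y|$. Put
$$
\Delta_{N,T}(\mathcal P)=\sup_{\text{processes}}\mathbb E\sup_\theta\Big|\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\big(P^{(i)}_tf_\theta-f_\theta(Z_t^{(i)})\big)\Big|,
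$$
and $\Delta_N(\mathcal P)=\limsup_{T\to\infty}\Delta_{N,T}(\mathcal P)$.

### 2.2 Representations and Augmentation

A compact group $G$ acts continuously and orthogonally on a real space $V$. Write $V=V_1\oplus\dots\oplus V_\lambda$ as an orthogonal sum of irreducible representations. Let $n=\dim V\ge1$, and let $n_0$ be the dimension of the invariant subspace $V^G$. Thus $n_0\le\lambda\le n$.

Features are $x=(s,v)\in\mathcal X=\mathbb R\oplus V$. The group fixes the scalar $s$ and the label $y$. For $\theta\in\Theta=\mathbb R\oplus V$, define
$$
h_\theta(x)=\mathbf 1[\langle\theta,x\rangle>0],\qquad \bar h_\theta(x)=\mathbb E_g\,h_\theta(gx),
$$
where $g$ is Haar distributed. The loss is $L(\theta,(x,y))=|h_\theta(x)-y|$. Its orbit average is $\bar L(\theta,(x,y))=|\bar h_\theta(x)-y|$.

**Definition 2.2 (Ideal process).** A process is *ideal* if:

1. $(gZ_t)_t$ has the same law as $(Z_t)_t$ for every $g\in G$;
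2. $P_{T+1}=\frac1T\sum_{t=1}^TP_t$ almost surely;
3. $\mathbb EL(\theta,Z_{T+1})$ has a $G$-invariant minimizer $\theta^*\in\Theta$.

Condition 1 makes the Wasserstein terms of Wang et al. vanish. Condition 2 makes their discrepancy vanish for uniform weights, as well as the conditional discrepancy of Kuznetsov and Mohri. Condition 3 removes approximation error. Only estimation error remains.

## 3. Data Augmentation vs. Equivariant Models

### 3.1 Risk Minimizers and Their Floors

We study the four estimators of Wang et al., with uniform time weights.

- **Unconstrained:** minimize the average of $L$ over $\Theta$.
- **Augmented:** minimize the average of $\bar L$ over $\Theta$, by a rule that depends only on the orbits of the samples.
- **Equivariant:** minimize the average of $L$ over $\Theta_E=\mathbb R\oplus V^G$.
- **Approximately equivariant:** minimize the average of $L$ over $\Theta_{AE}=\{\theta:\sup_g|g\theta-\theta|\le\epsilon|\theta|\}$, where $\epsilon>0$.

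Since an infimum need not be attained, we allow any measurable rule that minimizes to within $10^{-3}/(NT)$. Its worst-case excess risk is
$$
\mathcal E_{N,T}=\sup_{\text{ideal processes}}\Big(\mathbb E\,\frac1N\sum_{i=1}^NL(\hat\theta,Z_{T+1}^{(i)})-\mathbb EL(\theta^*,Z_{T+1})\Big).
$$

**Definition 3.1 (Floor).** An estimator has *floor $K$* if, for every $N$ and every allowed rule,
$$
\inf_{T\ge1}\mathcal E_{N,T}\ge c\min(1,K/N),\qquad \limsup_{T\to\infty}\mathcal E_{N,T}\le C\min(1,K/N).
$$
The constants $c,C>0$ are absolute. In particular, they do not depend on $G$, $V$ or $\epsilon$.

### 3.2 A Generalization Bound for Long Series

Our upper bounds come from turning a persistent deviation into a finite configuration. Write $\mathbf 0$ and $\mathbf 1$ for the two constant vectors in $\{0,1\}^N$.

**Proposition 3.2.** Let $\mathcal P=\{\bar h_\theta\}$ for the augmented estimator. For the other estimators, let $\mathcal P=\{h_\theta\}$, with $\theta$ in the corresponding parameter set.

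(a) We have $\limsup_T\mathcal E_{N,T}\le\Delta_N(\mathcal P)$.

(b) Let $\chi$ be any coloring of pairs $(\theta,x)$ with finitely many colors. There are points $x_1,\dots,x_N$ and parameters $\theta_b$, $b\in\{0,1\}^N$, such that $\chi(\theta_b,x_i)$ depends only on $(i,b_i)$ and
$$
\sum_{i=1}^N|p_{\theta_{\mathbf 1}}(x_i)-p_{\theta_{\mathbf 0}}(x_i)|\ge\frac N3\,\Delta_N(\mathcal P).\tag{1}
$$

The right side of (1) does not depend on the coloring. We can therefore record how a score varies over an entire orbit, to arbitrary precision, at no cost. The proof is in Appendix A.1.

### 3.3 Effect of the Group

We begin with the estimators that do not augment.

**Theorem 3.3 (Exact and approximate equivariance).** For every compact $G$, the equivariant estimator has floor $n_0$. The unconstrained estimator has floor $n$, and so does the approximately equivariant estimator for every $\epsilon>0$.

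Corollary 3.6 of Wang et al. assumes that the learned equivariance error does not exceed the true one. Theorem 3.3 shows that a small tolerance cannot replace this assumption.

Augmentation is governed by a third quantity.

**Theorem 3.4 (Connected groups).** If $G$ is compact and connected, the augmented estimator has floor $\lambda$. For every compact $G$, the lower bound in Definition 3.1 holds with $K=\lambda$ and the upper bound holds with $K=n$.

For example, spherical harmonics of degree at most $\ell$ under $SO(3)$ have $n=(\ell+1)^2$, $\lambda=\ell+1$ and $n_0=1$. Augmentation then beats unconstrained training by an unbounded factor, and loses to equivariance by an unbounded factor.

**Corollary 3.5 (Shifts and finite rotation groups).** If $G$ is abelian or is a finite subgroup of $SO(3)$, the augmented estimator has floor $n$.

Indeed, real irreducible representations have dimension at most $2$ in the first case and at most $5$ in the second, so $\lambda\ge n/5$.

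Connectedness cannot be dropped from Theorem 3.4. The permutation representation has $\lambda=2$, but its floor is unbounded.

**Theorem 3.6 (Permutations).** Let $G=S_n$ permute the coordinates of $V=\mathbb R^n$, with $n\ge2$. The augmented estimator has floor $\log n$.

The two cases differ in how orbits meet hyperplanes. An orbit of a connected group either lies in a hyperplane or meets it with probability zero. A randomly permuted sparse vector can usually miss one set of coordinates while often hitting a larger set. This gives one opportunity to overfit at each of about $\log n$ sparsity scales.

The lower bounds are proved in Appendix A.2, and the upper bounds in Appendices A.3–A.5.

## 4. Conclusion

For thresholded linear forecasters and exactly symmetric data, the ordering proposed by Wang et al. holds for the worst-case risks themselves, up to constants, as $T\to\infty$. The cost of augmenting instead of imposing equivariance can be logarithmic, polynomial or linear in the feature dimension.

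The results have three limitations. The upper bounds are limits in $T$ and give no useful rate. The hard series use features at very different scales, so a margin assumption could change the answer. For general finite groups, we locate the floor only between $\lambda$ and $n$.

## A. Appendix

All function families below are jointly Borel. Their suprema are therefore universally measurable, and witnesses can be selected universally measurably.

### A.1 Proof of Proposition 3.2

**Part (a).** By independence of the series and condition 2, the test risk of $\theta$ given the data is $\frac1{NT}\sum_{i,t}P_t^{(i)}L(\theta,\cdot)$. Hence the expected test risk of $\hat\theta$ exceeds its expected training risk by at most $\Delta_{N,T}$. Its training risk is at most that of $\theta^*$ plus $10^{-3}/(NT)$. The expected training risk of $\theta^*$ equals its test risk.

For augmentation, apply this argument to $\bar L$. Transforming all series by the same $g$ preserves their law and leaves $\hat\theta$ unchanged. So the expected test risks under $L$ and $\bar L$ agree.

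**Part (b).** We first find independent order patterns, in the spirit of Shelah's IRD patterns (see Guingona and Hill, 2013), and then make them monochromatic. Assume $\Delta=\Delta_N(\mathcal P)>0$, and put $\delta=\Delta/27$. We fix three integers independently of $T$.

- By the Vapnik–Chervonenkis theorem, there is $R$ such that every probability measure agrees to within $\delta$, on all $L(\theta,\cdot)$, with an empirical measure on $R$ points. The same points work for $\bar L(\theta,\cdot)=\mathbb E_gL(g^{-1}\theta,\cdot)$.
- The product Ramsey theorem (Graham et al., 1990) gives, for each $q$, an integer $m$ with the following property. Every $q$-coloring of $N$-tuples of two-element subsets of $[m]$ is constant on $\binom{C_1}2\times\dots\times\binom{C_N}2$ for some five-element sets $C_i$. Take $q=q_0^{4RN}$, where $q_0$ is the number of colors of $\chi$.
- Put $M=\lceil4m/\delta\rceil$.

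*Step 1: deviation on many blocks.* For arbitrarily large $T$, there is a process for which the inner supremum in Definition 2.1 exceeds $\Delta-2\delta$ with probability at least $\delta$. Split $[T]$ into $M$ nearly equal consecutive blocks. Let $\nu_i$ be the average of $P^{(i)}_t-\delta_{Z_t^{(i)}}$ over all times, and let $\nu_{i,\ell}$ be its average over block $\ell$.

For a witness $\theta$, let $\sigma_i\in\{\pm1\}$ be the sign of $\nu_if_\theta$. Round $|\nu_if_\theta|$ down to a multiple $\alpha_i$ of $\delta$. Then $\sum_i\alpha_i\ge N(\Delta-3\delta)$.

Block averages are at most $1$. Thus the blocks with $\sigma_i\nu_{i,\ell}f_\theta\ge\alpha_i-\delta$ cover at least a $\delta/2$ fraction of $[T]$, and there are at least $m$ of them.

By pigeonhole, we can fix the $\sigma_i$, the $\alpha_i$ and blocks $\ell_{i,1}<\dots<\ell_{i,m}$ so that
$$
E=\{\exists\theta:\ \sigma_i\nu_{i,\ell_{i,a}}f_\theta\ge\alpha_i-\delta\ \text{ for all }i,a\}
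$$
has probability at least some $p>0$ independent of $T$. Select a witness on $E$, and a fixed parameter off $E$.

*Step 2: branching.* Independently for each $i$, generate a binary tree of series. Just before each block $\ell_{i,a}$, split every current history into two conditionally independent continuations. The tree has $2^m$ leaves.

For any set $B$ of series, conditional Jensen at each split shows that all leaves lie in $B$ with probability at least $\mathbb P(B)^{2^m}$. Apply this to one tree at a time, conditioning on the other coordinates and using Jensen again. With probability at least $p^{2^{mN}}$, every $N$-tuple of leaves lies in $E$.

Fix one leaf in each tree, called its spine. Let $\mu_{i,a}$ be $\sigma_i\nu_{i,\ell_{i,a}}$ computed on the spine. For $j<m$, let leaf $j$ follow the spine through $j$ splits and depart at the next. Let leaf $m$ be the spine. For $\mathbf j\in[m]^N$, let $\theta^{\mathbf j}$ be the parameter selected for the corresponding leaves.

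If $a\le j_i$, leaf $j_i$ shares block $\ell_{i,a}$ with the spine. If $a>j_i$, the spine's continuation is independent of $\theta^{\mathbf j}$ given the history at the departure. In that case $\mu_{i,a}f_{\theta^{\mathbf j}}$ is an average of bounded martingale differences, with second moment at most $1/\lfloor T/M\rfloor$.

For large $T$, Chebyshev's inequality and a union bound therefore give an outcome in which, for all $i,a,\mathbf j$,
$$
\mu_{i,a}f_{\theta^{\mathbf j}}\ge\alpha_i-\delta\quad(a\le j_i),\qquad \mu_{i,a}f_{\theta^{\mathbf j}}\le\delta\quad(a>j_i).\tag{2}
$$

*Step 3: fixing the colors.* Each $\mu_{i,a}$ is a difference of probability measures. Approximate it to within $2\delta$ by $2R$ points with weights $\pm1/R$. Let $\chi_i(a,\mathbf j)$ list the colors of their feature vectors against $\theta^{\mathbf j}$.

Color the tuple of pairs $(u_i<v_i)_i$ by $(\chi_i(u_i,\mathbf v),\chi_i(v_i,\mathbf u))_i$. Take homogeneous sets $C_i=\{c_{i,1}<\dots<c_{i,5}\}$. Put $a_i=c_{i,3}$, and let $\theta_b=\theta^{\mathbf j}$ with $j_i=c_{i,2+2b_i}$.

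Then $\chi_i(a_i,\mathbf j)$ depends only on $(i,b_i)$. To see this, pair $j_i$ with $a_i$, and pair every other $j_{i'}$ with $c_{i',1}$ if $b_i=1$, or with $c_{i',5}$ if $b_i=0$.

By (2), $\mu_{i,a_i}(f_{\theta_{\mathbf 1}}-f_{\theta_{\mathbf 0}})\ge\alpha_i-2\delta$. So one of the $2R$ approximating points has a feature vector $x_i$ with
$$
|p_{\theta_{\mathbf 1}}(x_i)-p_{\theta_{\mathbf 0}}(x_i)|\ge(\alpha_i-6\delta)/2.
$$
The sum of these gaps is at least $N(\Delta-9\delta)/2=N\Delta/3$. ∎

### A.2 The Lower Bounds

**The process.** We adapt the classical bisection example for thresholds. Labels are independent Bernoulli$(1/3)$ variables. A series is either *inactive*, with $x_t=0$ throughout, or *active*. An active series draws a level $j\ge1$ and a vector $v$, whose joint law is invariant under the action on $v$. Its initial condition is $Z_0=((\beta^{2j},v),0)$, where $\beta\in(0,1)$ will be small.

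Start from the interval $[0,1]$. At time $t$, let $a_t$ be its midpoint and put
$$
x_t=(s_t,v),\qquad s_t=\beta^{2j-a_t}.
$$
Keep the upper half of the interval if $y_t=1$, and the lower half otherwise. Let $a_*$ be the final midpoint and put $r=\beta^{2j-a_*}$. Then $r$ and all $s_t$ lie in $[\beta^{2j},\beta^{2j-1}]$, and
$$
r/s_t\ge\beta^{-2^{-T-1}}\ \text{ if }y_t=1,\qquad s_t/r\ge\beta^{-2^{-T-1}}\ \text{ if }y_t=0.\tag{3}
$$

Finally, let $x_{T+1}$ be a uniformly chosen one of $x_1,\dots,x_T$, with a fresh label. This process is ideal, with $\theta^*=0$.

The training *gain* of a predictor $p$ over the zero predictor is $\frac1{NT}\sum_{i,t}p(x_t^{(i)})(2y_t^{(i)}-1)$. The excess risk of an estimator equals
$$
\frac13\,\mathbb E\,\frac1{NT}\sum_{i,t}h_{\hat\theta}(x_t^{(i)}).
$$
For augmentation, invariance lets us replace $h_{\hat\theta}$ here by $\bar h_{\hat\theta}$. Since $2y-1\le1$, every allowed rule satisfies
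$$
\text{excess risk}\ \ge\ \frac13\Big(\mathbb E\sup_{p\in\mathcal P}\operatorname{gain}(p)-\frac{10^{-3}}N\Big).\tag{4}
$$

**Theorem 3.3.** Make each series active with probability $\frac12\min(1,n/N)$, always at level $1$. Choose a summand $V_l$ with probability $\dim V_l/n$, and let $v$ be a Haar translate of a unit vector in it. Schur's lemma gives $\mathbb E\,vv^\top=I/n$. Therefore $\mathbb P(v\in U)\le\dim U/n$ for every subspace $U$.

Call an active series *lone* if its vector is outside the span of the other active vectors. That span has expected dimension at most $n/2$. So an active series is lone with probability at least $1/2$.

For each lone $i$, choose $w_i$ with $\langle w_i,v^{(i)}\rangle=1$ that is orthogonal to the other active vectors. Set
$$
\theta=\Big(-1,\sum_{i\text{ lone}}r^{(i)}w_i\Big).
$$
By (3), this parameter fits every label of every lone series and predicts $0$ elsewhere. Its expected gain is at least $\frac1{12}\min(1,n/N)$. Now (4) gives the unconstrained bound.

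The $w_i$ do not depend on $\beta$, and $r^{(i)}\le\beta$. Hence $\theta\in\Theta_{AE}$ with probability tending to one as $\beta\to0$. Using the zero predictor on the remaining event gives the approximately equivariant bound. For the equivariant estimator, use $V^G$ in place of $V$; there is nothing to prove if $n_0=0$.

**Lemma A.1.** Suppose $v_1,\dots,v_k,w_1,\dots,w_k\in V$ have the following property for each $j$. The event
$$
F_j=\{g:\langle w_l,gv_j\rangle=0\text{ for all }l<j\}
$$
has Haar probability at least $0.95$, and $F_j\cap\{g:\langle w_j,gv_j\rangle>0\}$ has probability at least $1/2$. Then the augmented estimator satisfies $\mathcal E_{N,T}\ge\min(1,k/N)/2000$.

*Proof.* For each $j\le k$, give a series level $j$ with probability $1/(20\max(N,k))$, and let its vector be a Haar translate of $v_j$. Otherwise make it inactive. Now call an active series lone if no other series has its level. This has conditional probability at least $0.95$.

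Let $r_j$ be the number $r$ of the lone series at level $j$, or $0$ if there is none. Put $\theta=(-1,\sum_jr_jw_j)$. For a lone series at level $j$ and $g\in F_j$,
$$
\langle\theta,(s_t,gv_j)\rangle=r_j\langle w_j,gv_j\rangle-s_t+O(\beta^{2j+1}).
$$
There are finitely many configurations of levels and labels. By (3), we can thus choose $\beta$ so that every lone series has $\bar h_\theta(x_t)\ge0.45$ when $y_t=1$, and $\bar h_\theta(x_t)\le0.05$ when $y_t=0$.

A lone series has expected gain per step at least $0.45/3-0.1/3\ge1/9$. Every other active series has gain per step at least $-1$. The overall expected gain is at least
$$
\frac{\min(1,k/N)}{20}\Big(\frac{0.95}9-0.05\Big)=\frac{\min(1,k/N)}{360}.
$$
Apply (4). ∎

**Theorem 3.4.** Take $k=\lambda$ and nonzero $v_j\in V_j$. By Fubini's theorem, almost every $w_j\in V_j$ satisfies $\langle w_j,gv_j\rangle\ne0$ for almost every $g$. Change its sign if necessary, so that this product is positive with probability at least $1/2$. The summands are orthogonal, so $F_j=G$.

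**Theorem 3.6.** Take $k=\max(1,\lfloor\log_{64}n\rfloor)$ and disjoint sets $A_j\subset[n]$ of sizes $64^{j-1}$. Let $w_j$ be the indicator of $A_j$. Let $v_j$ be the indicator of any $\lceil n/|A_j|\rceil$ coordinates. A random permutation of $v_j$ hits $A_j$ with probability at least $1-1/e$. It hits an earlier set with probability at most $2/63$. Lemma A.1 applies. ∎

### A.3 Upper Bounds by Dimension

Vectors shattered by the classifiers $h_\theta$ are linearly independent. Indeed, suppose $\sum_ic_ix_i=0$ with some $c_i>0$. A parameter whose score is positive exactly where $c_i>0$ gives a contradiction.

Apply Proposition 3.2(b) with $\chi(\theta,x)=h_\theta(x)$. The points that contribute to (1) are shattered, so $\Delta_N\le3(n+1)/N$ for $\Theta$ and $\Theta_{AE}$.

For $\Theta_E$, project the points onto $\mathbb R\oplus V^G$ to get $\Delta_N\le3(n_0+1)/N$. If $n_0=0$, the class has only three functions and $\Delta_N=0$. This completes Theorem 3.3.

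Each $\bar L(\theta,\cdot)$ is an average of unconstrained losses. The bound $3(n+1)/N$ therefore also holds for augmentation by any compact group. ∎

**Limits of directions.** The next two proofs use the following convention. The *direction* of a vector $u$ is $u/|u|$, or $0$ if $u=0$. Directions form a compact set in which $0$ is isolated.

Suppose finitely many directions are attached to each pair $(\theta,x)$. Color the pair by their cells in a finite partition of small mesh, and apply Proposition 3.2(b). Let the mesh tend to zero and pass to a subsequence. For each $i$, each attached direction then has limits $u^0,u^1$ such that its value at $(\theta_b,x_i)$ is within $\delta$ of $u^{b_i}$ for all $b$, where $\delta\to0$. Once $\delta<1$, that value is zero exactly when its limit is. The points and parameters vary with $\delta$, but the limits do not.

### A.4 Upper Bound for Connected Groups

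Let $\mathcal A$ be the linear span of the image of $G$ in $\operatorname{End}(\mathcal X)$, and fix a Euclidean norm on its dual. Attach to $(\theta,x)$ the direction of the functional
$$
u_{\theta,x}(a)=\langle\theta,ax\rangle,\qquad a\in\mathcal A.
$$
Then $\bar h_\theta(x)=\Phi(u_{\theta,x})$, where $\Phi(u)=\mathbb P_g(u(g)>0)$ depends only on the direction of $u$.

The image of $G$ is a connected analytic manifold that spans $\mathcal A$. A nonzero $u$ thus restricts to a nonzero analytic function on it, whose zero set is Haar null. By dominated convergence, $\Phi$ is continuous on the set of directions.

Take limits $u_i^0,u_i^1$ as above, and let $I=\{i:u_i^0\ne u_i^1\}$. By (1) and continuity, $|I|\ge N\Delta_N/3$. We show that $|I|\le8(\lambda+1)$.

*An element of small rank.* The algebra $\mathcal A$ is semisimple. By the Wedderburn and Frobenius theorems, it is a product of matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$. Each of the $\lambda+1$ irreducible summands of $\mathcal X$ is the column module of one factor.

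Let $e$ be the sum of the upper-left matrix units of all factors. It has real rank at most $4$ on each summand, so $\operatorname{rank}e\le4(\lambda+1)$. Since $e$ is nonzero in every simple factor, the products $cea$ with $c,a\in\mathcal A$ span $\mathcal A$.

*One subspace separates all pairs.* For $c,c'\in\mathcal A$, put $\mathcal J=ce\mathcal A+c'e\mathcal A$. For each $i\in I$, some choice of $(c,c')$ makes restriction to $\mathcal J$ injective on $\operatorname{span}(u_i^0,u_i^1)$. First choose $c$ so that restriction to $ce\mathcal A$ is nonzero on this span. The kernel then has dimension at most one, and we choose $c'$ to remove it.

Injectivity means that some minor, polynomial in $(c,c')$, is nonzero. So a generic choice works for all $i\in I$ at once. Fix such a choice.

For $i\in I$, exchange the meanings of $b_i=0$ and $b_i=1$ if necessary, so that $u_i^1\ne0$. By injectivity, there is $a_i\in\mathcal J$ with $u_i^1(a_i)>0$, and with $u_i^0(a_i)<0$ unless $u_i^0=0$. For small $\delta$,
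$$
\langle\theta_b,a_ix_i\rangle>0\iff b_i=1.
$$
The vectors $a_ix_i$, $i\in I$, are shattered and hence independent. They lie in $ce\mathcal X+c'e\mathcal X$, which has dimension at most $8(\lambda+1)$. Therefore $\Delta_N\le24(\lambda+1)/N$, completing Theorem 3.4. ∎

### A.5 Upper Bound for Permutations

We use the barycentric spanner fact (Awerbuch and Kleinberg, 2008) twice.

**Fact A.2.** In a finite list of vectors whose span has dimension at most $D$, all but at most $D$ vectors are combinations of the others with coefficients in $[-1,1]$.

To prove it, choose from the list a basis of largest absolute determinant and apply Cramer's rule.

*Step 1: random swaps.* Given $x=(s,v)$, list the coordinates of $v$ as largest, smallest, second largest, second smallest, and so on. Call the list $v_1,\dots,v_n$. The gaps $d_l=|v_l-v_{l+1}|$ are nonincreasing, and $|v_{l+1}-v_n|\le d_l$.

Write $\theta=(\theta(0),\dots,\theta(n))$. For $\pi\in S_n$, define a linear map $W=W_{\pi,x}:\Theta\to\mathbb R^n$ by
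$$
(W\theta)_0=s\theta(0)+\sum_{l=1}^nv_l\theta(\pi(l)),
$$
$$
(W\theta)_l=(v_l-v_{l+1})\big(\theta(\pi(l+1))-\theta(\pi(l))\big),\qquad1\le l<n.
$$
The first entry is the score under $\pi$. Entry $l$ is the change caused by swapping $\pi(l)$ and $\pi(l+1)$.

Let $\xi_l,\xi'_l$ be independent fair bits. Put $\eta_0=1$ and $\eta_l=\xi_l(1-\xi_{l-1})\xi'_l$ for $1\le l<n$. The swaps with $\eta_l=1$ are disjoint. Applying them to an independent uniform permutation leaves it uniform, so
$$
\bar h_\theta(x)=\mathbb P_{\pi,\eta}(\langle W\theta,\eta\rangle>0).\tag{5}
$$

We need a variant of a bound of Odlyzko (1988). If $H\subset\mathbb R^n$ is a subspace of codimension $k$, then
$$
\mathbb P(\eta\in H)\le(7/8)^{k/2}.\tag{6}
$$
Indeed, if $H\cap\{\eta_0=1\}$ is nonempty, then on this set some $k$ of the coordinates $\eta_1,\dots,\eta_{n-1}$ are determined by the rest. Condition on $\xi$ and on those remaining coordinates. Each determined coordinate with $\xi_l(1-\xi_{l-1})=1$ contributes a factor of at most $1/2$. At least $k/2$ of the determined indices have the same parity. For those indices, the events $\xi_l(1-\xi_{l-1})=1$ are independent and have probability $1/4$. This proves (6).

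*Step 2: the coloring.* Attach to $(\theta,x)$ the direction of the projection $\Pi_HW_{\pi,x}\theta$, for every $\pi$ and every subspace $H$ spanned by possible values of $\eta$. Also record all predictions $\mathbf 1[\langle W_{\pi,x}\theta,\eta\rangle>0]$. Take limits as in A.3, along a subsequence on which the recorded predictions are constant.

Let $H_{i,\pi}$ be the span of those $\eta$ for which the predictions of $\theta_{\mathbf 0}$ and $\theta_{\mathbf 1}$ at $(\pi,x_i)$ differ. Let $J_k(\pi)$ be the set of $i$ for which this span is nonzero and has codimension $k$. By (1), (5) and (6),
$$
\frac N3\Delta_N\le\sum_{k=0}^{n-1}(7/8)^{k/2}\,\mathbb E_\pi|J_k(\pi)|.\tag{7}
$$
We bound $|J_k(\pi)|$ by recovering most of the bits $b_i$, $i\in J_k(\pi)$, from a few linear measurements of $\theta_b$.

*Step 3: a test with a margin.* Fix $i\in J_k(\pi)$, and write $H=H_{i,\pi}$ and $W=W_{\pi,x_i}$. Let $u^0,u^1$ be the limiting directions of $\Pi_HW\theta_b$.

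These limits are distinct. If both were zero, the predictions would agree on all of $H$. If both were the same unit vector, it would have nonzero inner product with one of the $\eta$ that define $H$. The predictions would then agree at that $\eta$ for small $\delta$.

Assume $u^1\ne0$, exchanging the two values of $b_i$ if needed. Put $a=u^1-u^0$ and $\gamma=1-\langle u^0,u^1\rangle>0$. Let $r_*$ be the least nonzero value of $|\Pi_HW\theta_b|$, and put $r(b)=\max(|\Pi_HW\theta_b|,r_*)$. Then
$$
(2b_i-1)\big(\langle a,W\theta_b\rangle-\gamma r_*/2\big)\ge(\gamma/2-2\delta)\,r(b).\tag{8}
$$
To check this, note that $|a|\le2$ and $\langle a,u^1\rangle=\gamma$. If $u^0\ne0$, then $\langle a,u^0\rangle=-\gamma$. If $u^0=0$ and $b_i=0$, then $\langle a,W\theta_b\rangle=0$ and $r(b)=r_*$.

*Step 4: a common subspace of small dimension.* Put $R=8(k+2)$. Draw $b,b^1,\dots,b^R$ independently and uniformly from $\{0,1\}^N$, and set
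$$
U=\operatorname{span}(\theta_{b^1},\dots,\theta_{b^R}).
$$
This subspace does not depend on $i$ or $\pi$.

For each corner $b$, the vector $W\theta_b/r(b)$ is within $\delta$ of $H^\perp+\operatorname{span}(u^0,u^1)$, which has dimension at most $k+2$. Apply Fact A.2 to the projections of the $R+1$ sampled vectors onto this space. By exchangeability, with probability at least $7/8$ the projection for $b$ is a combination of the others with coefficients $c_j\in[-1,1]$. On that event, $\theta'=r(b)\sum_jc_j\theta_{b^j}/r(b^j)$ lies in $U$ and satisfies
$$
|W(\theta_b-\theta')|\le(R+1)\,\delta\,r(b).\tag{9}
$$

*Step 5: few measurements.* Define linear functionals $\zeta_l(\theta)=\theta(\pi(l+1))-\theta(\pi(1))$ for $0\le l<n$. Then $(W\theta)_l=(v_l-v_{l+1})(\zeta_l-\zeta_{l-1})$ for $l\ge1$, and
$$
(W\theta)_0=s\theta(0)+v_n\sum_{l=1}^n\theta(l)+\theta(\pi(1))\sum_{l=1}^n(v_l-v_n)+\sum_{l=1}^{n-1}(v_{l+1}-v_n)\zeta_l.
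$$
For $l\ge1$, every coefficient of $\zeta_l$ in these formulas has absolute value at most $d_l$. Conversely, telescoping and monotonicity of the gaps give $d_l|\zeta_l(\theta)|\le n|W\theta|$.

Let $B$ be the set of $l\ge1$ for which $\zeta_l|_U$ is not a combination of earlier $\zeta_{l'}|_U$ with coefficients in $[-1,1]$. We bound its size by backwards analysis (Seidel, 1993). Given $\pi(1)$ and the set $\{\pi(2),\dots,\pi(l+1)\}$, the element $\pi(l+1)$ is uniform in that set. Fact A.2 gives $\mathbb P_\pi(l\in B)\le R/l$. Hence, for every $U$,
$$
\mathbb E_\pi|B|\le R(1+\ln n).\tag{10}
$$

Put $\hat\zeta_l=\zeta_l$ for $l\in B$. For the other $l\ge1$, take a bounded combination that represents $\zeta_l$ on $U$, and let $\hat\zeta_l$ be the same combination of the earlier $\hat\zeta_{l'}$. By induction, $\hat\zeta_l=\zeta_l$ on $U$, and $d_l|\hat\zeta_l(\theta)|\le2^ln|W\theta|$ for all $\theta$.

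Replace each $\zeta_l$ by $\hat\zeta_l$ in the formulas for $W$, and call the result $\hat W$. It has three properties.

- It agrees with $W$ on $U$.
- It satisfies $|(\hat W-W)\theta|\le C_n|W\theta|$, where $C_n$ depends only on $n$.
- It depends on $\theta$ only through $\theta(0)$, $\sum_{l\ge1}\theta(l)$, $\theta(\pi(1))$ and $(\zeta_l)_{l\in B}$. These $D=|B|+3$ measurements are the same for every $i$.

Whenever (9) holds, the first two properties give $|\hat W\theta_b-W\theta_b|\le C_n(R+1)\delta\,r(b)$. There are finitely many triples $(i,\pi,k)$, and their margins $\gamma$ do not depend on $\delta$. By (8), we can fix $\delta$ so small that the test
$$
\hat b_i=\mathbf 1[\langle a,\hat W\theta_b\rangle>\gamma r_*/2]
$$
returns $b_i$ whenever (9) holds. Its error probability is thus at most $1/8$.

*Step 6: counting bits.* Fix $\pi$ and let $Q=|J_k(\pi)|$. Given $b^1,\dots,b^R$, the tests are $Q$ affine halfspaces in $\mathbb R^D$. Their number of joint outcomes is at most
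$$
\sum_{j\le D}\binom Qj\le8^D(9/8)^Q.
$$
The $Q$ target bits are independent and fair. If $p_i$ are the conditional error probabilities and $h_2$ is binary entropy, Fano's inequality gives
$$
Q\le3D+Q\log_2(9/8)+\sum_{i\in J_k(\pi)}h_2(p_i).
$$
Average over $b^1,\dots,b^R$. By concavity, $\mathbb Eh_2(p_i)\le h_2(1/8)<0.55$. Since $\log_2(9/8)<0.17$, we obtain $Q\le11\,\mathbb ED$.

Now average over $\pi$ and use (10):
$$
\mathbb E_\pi|J_k(\pi)|\le11\big(3+8(k+2)(1+\ln n)\big).
$$
Substituting into (7) gives $\Delta_N\le C\log n/N$ with an absolute constant $C$. This completes Theorem 3.6. ∎
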